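# GENERALIZATION BOUNDS FOR PARTICIPATING CLIENTS: SHARP RATES, LOCAL SAMPLE SIZES AND A REVERSED PARTICIPATION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with $m$ clients holding $n$ samples each, known fast rates are of order $\frac1{mn}$ for participating clients and $\frac1m$ for unparticipating clients. This paper shows that the ordering can reverse, and determines by how much. We consider proper, realizable learning of a convex class under the loss $|h(x)-y|^q$. We assume only that the class can be learned at rate $d/k$ from $k$ i.i.d. samples. Unparticipating clients can then always be served at rate $d/m$. For participating clients and fixed $n$, the optimal rate in the worst case over such classes is $(d/m)^{1-1/(1+q+\dots+q^n)}$. Under the quadratic loss, the exponents are $\frac23,\frac67,\frac{14}{15},\dots$. We also determine the rate up to constant factors for growing $n$. Recovering $\frac d{mn}$ takes on the order of $\log(m/d)$ local samples for $q=1$ and $\log\log(m/d)$ for $q>1$. Finally, we find the trade-off between the two populations: serving unparticipating clients optimally costs each participating client exactly one of its samples.

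## 1 INTRODUCTION

A federated model is trained on some clients and then used by many more. The two-level framework of Yuan et al. (2022) describes this by drawing client distributions from a meta-distribution and local samples from each client. A model then has two risks: one on fresh data from the participating clients, and one on data from new clients.

Hu, Li and Liu (2023) asked whether unparticipating clients benefit from training. Under Bernstein and uniform entropy conditions, they proved rates of order $\frac1{mn}$ for participating clients and $\frac1{mn}+\frac1m$ for unparticipating clients, up to logarithms. Their bound for unparticipating clients adds a participation gap to the participating error. The participating clients therefore appear to be the easier population.

There is a reason to doubt this in general. One sample from each client, together with a test point from a new client, forms an i.i.d. sequence. Every i.i.d. guarantee thus passes to unparticipating clients. A test point from a participating client has no such symmetry, since it is correlated with part of the training set. Uniform convergence hides the distinction, but learnable problems need not satisfy uniform convergence (Shalev-Shwartz et al., 2010). This leads to the following question:

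**Can the participating clients always be served as well as the unparticipating clients?**

They cannot. Our contributions are as follows.

- We convert any i.i.d. learner with a fast rate into a learner for participating clients. The method is bagging, with a designed distribution for the number of samples taken from each client.
- We construct one convex class on which this conversion is optimal for all $m\ge d$ and all $n$, up to constants depending only on $q$. For every fixed $n$, its participating rate is polynomially slower than its unparticipating rate. For $q\le2$, the class satisfies the Lipschitz and both Bernstein conditions of Hu et al. (2023).
- For fixed $n$, we determine which pairs of rates a single model can guarantee. When $n=1$, the optimal unparticipating rate can force a constant participating risk.

Section 2 gives the framework and a basic bound. Section 3 treats participating clients, and Section 4 treats both populations together. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

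## 2 TWO-LEVEL FRAMEWORK WITHOUT ENTROPY CONDITIONS

Let $\mathcal Y\subseteq[0,1]$ and let $\mathcal H$ be a convex class of functions $\mathcal X\to[0,1]$. Fix $q\ge1$. For $z=(x,y)$, put $\ell(h,z)=|h(x)-y|^q$ and $\mathcal L_Q(h)=\mathbb E_{Z\sim Q}\,\ell(h,Z)$. All maps are assumed measurable.

Client distributions $D_1,\dots,D_m$ are drawn independently from a meta-distribution $P$. Given these, client $i$ independently draws $Z_i^1,\dots,Z_i^n$ i.i.d. from $D_i$. The learner sees $S=(Z_i^l)_{i,l}$. With $D=\frac1m\sum_iD_i$, the participating and unparticipating risks are
$$\mathcal L_D(h)=\frac1m\sum_{i=1}^m\mathcal L_{D_i}(h),\qquad \mathcal L_P(h)=\mathbb E_{Q\sim P}\,\mathcal L_Q(h).$$

A distribution or meta-distribution is *realizable* if some $h^*\in\mathcal H$ has zero risk under it. For realizable $P$, the two risks are the semi-excess risk and the excess risk of Hu et al. (2023). Unless stated otherwise, learners are *proper*: they return a member of $\mathcal H$. We write
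$$\operatorname{Part}(\widehat h)=\sup_P\mathbb E\,\mathcal L_D(\widehat h),\qquad \operatorname{Unpart}(\widehat h)=\sup_P\mathbb E\,\mathcal L_P(\widehat h),$$
with suprema over realizable $P$.

**Assumption 1** (Fast i.i.d. rate). *There are $d\ge1$ and a deterministic learner $A$ such that, for every realizable $Q$ and every $k\ge0$,*
$$\mathbb E_{Z_1,\dots,Z_k\sim Q}\,\mathcal L_Q\big(A(Z_1,\dots,Z_k)\big)\le\frac d{k+1}.$$

**Remark 1.** The loss is bounded and $q$-Lipschitz. For $q\le2$ and realizable $P$, we have $(h(X)-h^*(X))^2\le\ell(h,Z)$ almost surely. Both Bernstein conditions of Hu et al. (2023) then hold with constant and exponent one. Assumption 1 takes the place of their entropy condition.

Throughout, $m\ge d$, $n\ge1$, and
$$\eta=\frac dm,\qquad s_j=1+q+\dots+q^j,\qquad s_{-1}=0.$$

For a multiset $U$ of $k$ examples, let $B(U)\in\mathcal H$ be the average output of $A$ on $k$ draws with replacement from $U$. A *profile* is a probability vector $\pi=(\pi_0,\dots,\pi_n)$. Let $K_1,\dots,K_m$ be i.i.d. with law $\pi$, independent of everything else. Let $S(K)$ consist of the first $K_i$ samples of each client $i$. We define
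$$\widehat h_\pi=\mathbb E_K\,B(S(K)).$$
This is a finite convex combination, so $\widehat h_\pi\in\mathcal H$.

**Theorem 1** (Risks of a profile). *Under Assumption 1, for every profile $\pi$ and realizable $P$, there are $R_0,\dots,R_{n-1}\ge0$ such that*
$$\sum_{j=0}^{n-1}(j+1)\pi_{j+1}R_j\le e\eta,\qquad \big(\mathbb E\,\mathcal L_D(\widehat h_\pi)\big)^{1/q}\le\sum_{j=0}^{n-1}\pi_jR_j^{1/q}+\pi_n. \tag{1}$$
*If $\pi_1>0$, then also $\operatorname{Unpart}(\widehat h_\pi)\le e\eta/\pi_1$.*

**Remark 2.** Taking $\pi_1=1$ gives the unparticipating rate $\mathcal O(d/m)$. In (1), $R_j$ is the risk at a client that contributes $j$ samples. It is controlled through the clients that contribute $j+1$. No client can contribute $n+1$, so the clients that contribute everything receive no guarantee. A good profile makes such clients rare while keeping enough clients at each level to protect the level below.

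## 3 SHARP LEARNING RATES FOR PARTICIPATING CLIENTS

For $q>1$, let $r_0=\log_q\ln(e/\eta)\ge0$. Define the effective local sample size $\nu$ and the rate $\rho$ by
$$\nu=\begin{cases}n,&q=1,\\ 1+(n-r_0)_+,&q>1,\end{cases}\qquad\qquad \rho=\frac1\nu\Big(\frac dm\Big)^{1-1/s_n}.$$
Below, $c_q$ and $C_q$ denote positive constants depending only on $q$. The constants $c_{q,n}$ and $C_{q,n}$ may also depend on $n$.

### 3.1 UPPER BOUND

**Theorem 2.** *Under Assumption 1, there is an explicit profile $\pi$, depending only on $(q,d,m,n)$, with $\operatorname{Part}(\widehat h_\pi)\le C_q\,\rho$.*

**Remark 3.** For $q=1$, the profile is a truncated Poisson distribution. For $q>1$, its tail decays doubly exponentially. Averaging reduces an error made with probability $\pi_j$ to a loss of order $\pi_j^q$, so the next level needs mass proportional only to $\pi_j^q$.

### 3.2 LOWER BOUND

**Theorem 3.** *For every $q\ge1$ and $d\ge1$, there is a convex class $\mathcal H_{q,d}$ on a countable input space, with $\mathcal Y=\{0,1\}$, that satisfies Assumption 1 and has the following property. For all $m\ge d$ and $n\ge1$, every proper learner, randomized or not, satisfies*
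$$\operatorname{Part}(\widehat h)\ge c_q\,\rho,\qquad \operatorname{Unpart}(\widehat h)\ge c_q\,\frac dm.$$

**Corollary 1** (Reversed participation gap). *On $\mathcal H_{q,d}$, the minimax unparticipating risk is of order $d/m$. The minimax participating risk is of order*
$$\Big(\frac d{mn}\Big)^{\frac n{n+1}}\ \text{ for } q=1,\qquad\qquad \frac{(d/m)^{1-\frac1{2^{n+1}-1}}}{1+\big(n-\log_2\ln(em/d)\big)_+}\ \text{ for } q=2,$$
*with absolute constants in these two cases.*

**Remark 4.** For $q=1$, we have $\rho=\mathcal O(\frac d{mn})$ if and only if $n=\Omega(\ln(m/d))$. For $q>1$, participating clients catch up with unparticipating clients at $n=r_0-\mathcal O(1)$, and they reach $\frac d{mn}$ by $n=2r_0$. In effect, each client loses its first $\log_q\ln(em/d)$ samples.

The obstruction is the requirement that the model belong to $\mathcal H$. All realizable labels in our construction are zero, so the entire difficulty lies in finding a good member of the class. The next result shows that every counterexample must rely on properness.

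**Proposition 1.** *Under Assumption 1, a randomized learner that returns the pointwise median of three members of $\mathcal H$ achieves $\operatorname{Part}\le 6ed/(mn)$.*

## 4 LEARNING RATES FOR BOTH POPULATIONS

Remark 2 and Theorem 2 use different profiles. A federated system, however, deploys one model for all clients.

**Theorem 4** (Trade-off).

(a) *Let $\eta\le\beta\le\eta^{1-1/s_n}$, and define $\alpha$ by $\alpha^{s_{n-1}}\beta^{q^n}=\eta^{s_n-1}$. Under Assumption 1, some profile satisfies*
$$\operatorname{Part}(\widehat h_\pi)\le C_{q,n}\,\alpha,\qquad\operatorname{Unpart}(\widehat h_\pi)\le C_{q,n}\,\beta.$$

(b) *On $\mathcal H_{q,d}$, every proper learner satisfies*
$$\operatorname{Part}(\widehat h)^{s_{n-1}}\operatorname{Unpart}(\widehat h)^{q^n}\ge c_{q,n}\,\eta^{s_n-1}.$$

**Remark 5.** Theorems 3 and 4 give the whole Pareto frontier for fixed $n$. At one end, both risks have order $\eta^{1-1/s_n}$. At the other, the unparticipating risk has order $\eta$ and the participating risk has order $\eta^{1-1/s_{n-1}}$. The latter is the optimal participating rate with $n-1$ samples per client. For $n=1$, it is a constant.

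## 5 RELATED WORK

**Generalization in the Two-Level Framework.** Yuan et al. (2022) introduced the participation gap and measured it experimentally. Hu et al. (2023) proved high-probability bounds for empirical risk minimization. Wang et al. (2025) obtained fast rates in terms of the conditional mutual information (CMI) of a given algorithm. Dwork et al. (2025) studied how many domains are needed to perform well on most new domains. These works do not compare the two minimax risks.

Table 1 summarizes the fast rates. Theorem 3 is consistent with Hu et al. (2023). It shows that their entropy condition cannot be replaced by fast i.i.d. learnability, whichever proper algorithm is used.

Table 1: **Fast Rates in the Two-Level Framework.** The parameter $d$ is suppressed, and $n$ is fixed in the last row. Our rates are worst-case over classes. Pro and Exp denote bounds in probability and in expectation.

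| Reference | Assumption | Part | Unpart | Type |
|---|---|---|---|---|
| Hu et al. (2023) | Bernstein, entropy | $\widetilde{\mathcal O}(\frac1{mn})$ | $\widetilde{\mathcal O}(\frac1{mn}+\frac1m)$ | Pro |
| Wang et al. (2025) | Small training loss, bounded CMI | / | $\mathcal O(\frac1{mn}+\frac1m)$ | Exp |
| This paper, $q=1$ | Realizable, Assumption 1 | $\Theta\big((mn)^{-\frac n{n+1}}\big)$ | $\Theta(\frac1m)$ | Exp |
| This paper, $q>1$ | Realizable, Assumption 1 | $\Theta(m^{-1+1/s_n})$ | $\Theta(\frac1m)$ | Exp |

**Non-Identical Samples and Proper Learning.** Garg et al. (2023) showed that the number of samples per source matters when testing an average distribution. They also noted that Poisson sample sizes reproduce i.i.d. data, which motivates our profile for $q=1$. Daniely and Shalev-Shwartz (2014) separated proper from improper learning on i.i.d. data. Our class is properly learnable at a fast rate on i.i.d. data, and the separation appears only for participating clients.

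**Leave-One-Out Bounds and Aggregation.** We use the leave-one-out viewpoint of Haussler et al. (1994). Lemma 1 is a folklore reduction (see Asilis et al., 2024; Dughmi et al., 2025). Bagging is due to Breiman (1996). Larsen (2023) and Montasser (2026) analyze it for realizable i.i.d. learning, the latter by a leave-one-out argument. Proposition 1 adapts the three-way vote of Simon (2015) and Aden-Ali et al. (2024). The recursion behind our exponents resembles the one behind minimax grids for batched bandits (Perchet et al., 2016). The shared bits in Appendix C play the role of one-time authentication keys.

## 6 CONCLUSION

A fast i.i.d. rate always transfers to unparticipating clients. For proper learners, it transfers to participating clients at a price that we have determined up to constants for all $m\ge d$ and all $n$. For fixed $n$, we have also determined the trade-off between the two populations. Our results concern expected risk under realizability. They do not address label noise, the optimal dependence on a confidence level, or computation and communication costs.

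## A PROOF OF THEOREM 1

**Lemma 1.** *If some member of $\mathcal H$ has zero loss on the multiset $U=\{z_1,\dots,z_k\}$, then*
$$\sum_{l=1}^k\ell\big(B(U\setminus z_l),z_l\big)\le ed,$$
*where $U\setminus z_l$ removes one copy of $z_l$.*

*Proof.* The case $k=0$ is empty, and $k=1$ is Assumption 1 with no samples. For $k\ge2$, run $A$ on $k-1$ uniform draws from $U$. Its expected total loss on $U$ is at most $d$. The draws avoid index $l$ with probability $(1-1/k)^{k-1}\ge1/e$. Given this event, the mean output is $B(U\setminus z_l)$. By convexity and nonnegativity of the loss, the expected loss at $z_l$ is at least $e^{-1}\ell(B(U\setminus z_l),z_l)$. Summing over $l$ proves the claim. ∎

*Proof of Theorem 1.* Let $K^{i,j}$ be $K$ with its $i$-th coordinate set to $j$. Define
$$R_j=\frac1m\sum_{i=1}^m\mathbb E\,\mathcal L_{D_i}\big(B(S(K^{i,j}))\big)\in[0,1],\qquad 0\le j\le n.$$

**Step One.** Apply Lemma 1 to $S(K)$ and take expectations. On the event $K_i=j+1$, client $i$ contributes $j+1$ terms. Its samples are i.i.d. given $D_i$, and $B$ ignores order. Each term therefore has conditional expectation $\mathbb E\,\mathcal L_{D_i}(B(S(K^{i,j})))$. Hence
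$$m\sum_{j<n}(j+1)\pi_{j+1}R_j\le ed.$$

**Step Two.** Put $g_{i,j}=\mathbb E_KB(S(K^{i,j}))$. For every $i$, we have $\widehat h_\pi=\sum_j\pi_jg_{i,j}$. Let $I$ be uniform on $[m]$, and let $(X,Y)$ be a fresh draw from $D_I$. Take $L_q$ norms over all randomness. The inequalities of Minkowski and Jensen give
$$\|\widehat h_\pi(X)-Y\|_q\le\sum_{j=0}^n\pi_j\|g_{I,j}(X)-Y\|_q\le\sum_{j=0}^n\pi_jR_j^{1/q}.$$
Since $R_n\le1$, this proves (1).

**Step Three.** Apply Step One with $m+1$ clients. A client that contributes nothing is an independent new client. In that experiment, $R_0$ therefore equals $\mathbb E\,\mathcal L_P(B(S(K)))$ for the $m$-client experiment. By Jensen's inequality, this is at least $\mathbb E\,\mathcal L_P(\widehat h_\pi)$. Thus $\pi_1\mathbb E\,\mathcal L_P(\widehat h_\pi)\le ed/(m+1)$. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 2

**The case $q=1$.** Let $p=(\eta/n)^{1/(n+1)}$ and $\lambda=np/e$. Take $\pi_j\propto\lambda^j/j!$ for $0\le j\le n$. Then $(j+1)\pi_{j+1}=\lambda\pi_j$ for $j<n$, and $\pi_n\le\lambda^n/n!\le p^n$. By (1),
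$$\mathbb E\,\mathcal L_D(\widehat h_\pi)\le\frac{e\eta}\lambda+p^n=(e^2+1)(\eta/n)^{n/(n+1)}\le2(e^2+1)\rho.$$

**The case $q>1$.** Set
$$b=\lfloor(n-r_0)_+/2\rfloor,\qquad r=n-b\ge1,\qquad\zeta=\frac\eta{b+1},\qquad p=\zeta^{1/s_r}\le1.$$
Let $y_i=2^{-i}p^{s_{i-1}}$ for $0\le i\le r$. Take $\pi_{b+i}=y_i$ for $1\le i\le r$, and put the remaining mass on $b$. This is a profile, and $\pi_b\le y_0=1$.

Since $s_i=1+qs_{i-1}$, the first inequality in (1) gives, for $0\le i<r$,
$$\pi_{b+i}^qR_{b+i}\le e\zeta\,\frac{y_i^q}{y_{i+1}}=2e\cdot2^{-(q-1)i}\,\zeta^{1-1/s_r}.$$
Also, $\pi_n^q\le p^{s_r-1}=\zeta^{1-1/s_r}$. Summing the geometric series in the second inequality of (1) yields
$$\mathbb E\,\mathcal L_D(\widehat h_\pi)\le C_q\,\zeta^{1-1/s_r}.$$

Note that $\nu\le3(b+1)$. If $b=0$, then $\zeta^{1-1/s_r}=\eta^{1-1/s_n}\le3\rho$. If $b\ge1$, then $r\ge r_0+b$. In that case, $s_r\ge q^{r_0}\ge\ln(1/\eta)$ and $s_r\ge r+1\ge\ln(b+1)$. Hence $\zeta^{-1/s_r}\le e^2$, and $\zeta^{1-1/s_r}\le3e^2\eta/\nu\le3e^2\rho$. ∎

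### B.2 PROOF OF THEOREM 4(a)

The hypotheses give $\alpha\ge\beta\ge\eta$. Let $y_1=\eta/\beta$ and $y_{j+1}=(\eta/\alpha)y_j^q$. These numbers lie in $(0,1]$. Take $\pi_j=y_j/n$ for $1\le j\le n$, and put the remaining mass on $0$.

Theorem 1 gives $\operatorname{Unpart}(\widehat h_\pi)\le en\beta$ and $R_j\le en\eta/y_{j+1}$. It follows that $\pi_0^qR_0\le en\beta\le en\alpha$, and $\pi_j^qR_j\le en\alpha$ for $1\le j<n$. Finally,
$$\pi_n^q\le y_n^q=(\eta/\alpha)^{s_{n-1}-1}(\eta/\beta)^{q^n}=\alpha.$$
Therefore $\operatorname{Part}(\widehat h_\pi)\le en(n+1)^q\alpha$. ∎

### B.3 PROOF OF PROPOSITION 1

Assign the $mn$ sample positions independently and uniformly to three sets $I_1,I_2,I_3$. Write $S_I$ for the samples at the positions in $I$. Let $g_a=B(S_{I_a})$, and let $g$ be the pointwise median of $g_1,g_2,g_3$.

Fix a position $\iota=(i,l)$, holding the sample $Z_\iota=Z_i^l$. The median lies between any two of the three values, so
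$$\mathcal L_{D_i}(g)\le\sum_{a:\,\iota\notin I_a}\mathcal L_{D_i}(g_a).$$
When $\iota\notin I_a$, the point $Z_\iota$ is a fresh draw from $D_i$ for $g_a$. Moreover, $\mathbb P(I_a=I)=2\,\mathbb P(I_a=I\cup\{\iota\})$ for every $I\not\ni\iota$. Summing over positions and applying Lemma 1 gives
$$mn\,\mathbb E\,\mathcal L_D(g)\le2\sum_{a=1}^3\mathbb E\sum_{\iota\in I_a}\ell\big(B(S_{I_a\setminus\{\iota\}}),Z_\iota\big)\le6ed.\qquad∎$$

## C PROOFS OF THE LOWER BOUNDS

We build a class whose generators have a leave-one-out guarantee and little more. We then show that every learner is effectively restricted to choosing a profile, and we bound the risk of all profiles.

### C.1 THE CLASS

For each pair $(m,n)$, form a *block* with address set $V=[2m^2]\times[2n+2]$. The first coordinate of an address is its *group*. A point of the block is a pair $(v,\xi)$ with $v\in V$ and $\xi\in\{0,1\}^{V\setminus\{v\}}$. Let $\mathcal X$ be the disjoint union of all blocks.

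Two points $(v,\xi)$ and $(v',\xi')$ are *compatible* if they lie in the same block, $v\ne v'$, and $\xi(v')=\xi'(v)$. A *clique* is a possibly empty set of pairwise compatible points.

The *level* of a point $x$ in a clique $U$ is the number of other points of $U$ in its group. Let $N_j(U)$ be the number of points of level $j$ in $U$. In block $(m,n)$, define
$$w_j=2^{-j-2}+\frac1{2(n+1)}\quad(0\le j\le n),\qquad w_j=0\quad(j>n).$$
For $x\in U$ of level $j$, put
$$\chi(U,x)=\min\Big\{1,\ \frac d2\Big(\frac1{|U|}+\frac{w_j}{N_j(U)}\Big)\Big\}>0.$$
Since $\sum_jw_j\le1$, we have
$$\sum_{x\in U}\chi(U,x)\le d.\tag2$$

For each clique $T$, define
$$h_T(x)=\begin{cases}0,&x\in T,\\ \frac12\chi(T\cup\{x\},x)^{1/q},&x\notin T\text{ and }T\cup\{x\}\text{ is a clique},\\ \frac12,&\text{otherwise.}\end{cases}$$
Let $\mathcal H_{q,d}$ be the set of finite convex combinations of these functions.

**Lemma 2.** *$\mathcal H_{q,d}$ satisfies Assumption 1.*

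*Proof.* All hypotheses take values in $[0,\frac12]$, and $h_T$ vanishes only on $T$. A realizable distribution therefore has label $0$ and inputs in a single clique. Let $A$ return $h_T$, where $T$ is the set of observed inputs, or $h_\emptyset$ if that set is not a clique.

Consider $k+1$ i.i.d. examples from a realizable distribution, with set of inputs $U$. A repeated input has leave-one-out loss zero. An input $x$ that occurs once has leave-one-out loss $2^{-q}\chi(U,x)$. By (2), the total is at most $d$. Exchangeability gives expected risk at most $d/(k+1)$. ∎

### C.2 REDUCTION TO PROFILES

Fix $(m,n)$ and work in its block. For a profile $\pi$, put $\pi_{n+1}=0$ and $\mu=\sum_jj\pi_j$. Define
$$\gamma_j(\pi)=\min\Big\{1,\ \frac d2\Big(\frac1{m\mu+1}+\frac{w_j}{(j+1)(m\pi_{j+1}+1)}\Big)\Big\},\qquad J(\pi)=\sum_{j=0}^n\pi_j\gamma_j(\pi)^{1/q}\le1.$$

**Lemma 3.** *For every proper learner, there is a random profile $\Pi$ such that*
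$$\operatorname{Part}(\widehat h)^{1/q}\ge\tfrac3{32}\,\mathbb E\,J(\Pi),\qquad \operatorname{Unpart}(\widehat h)^{1/q}\ge\tfrac3{32}\,\mathbb E\big[\gamma_0(\Pi)^{1/q}\big].$$

*Proof.* **Step One: the prior.** Draw independent fair bits $G_{uv}=G_{vu}$, one for each unordered pair of distinct addresses. Let $x_v=(v,(G_{uv})_{u\ne v})$. These points form a clique. Under the meta-distribution $P_G$, a client selects a uniform group, and its distribution is uniform on the examples $(x_v,0)$ in that group. Each $P_G$ is realizable.

Let $\mathcal E$ be the event that the $m$ participating groups are distinct. It is determined by $S$, and
$$\mathbb P(\mathcal E)\ge1-\binom m2\Big/(2m^2)\ge\frac34.$$
Call an address *observed* if it occurs in $S$. The sampled addresses are independent of $G$. Thus, given $S$, the bit $G_{uv}$ is still fair whenever $u$ and $v$ are both unobserved.

**Step Two: one clique.** Fix a sample $S$ in $\mathcal E$ and a clique $T$. Let $f_T(S)$ be the average of $\mathbb E[h_T(x_v)\mid S]$ over the addresses in participating groups. Let $g_T(S)$ be the same average over all addresses. We claim that some profile $\pi=\pi(S,T)$ satisfies
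$$f_T(S)\ge\tfrac18J(\pi),\qquad g_T(S)\ge\tfrac18\gamma_0(\pi)^{1/q}.\tag3$$

If $T$ contains a point of another block, then $f_T=g_T=\frac12$, and any profile works.

Suppose next that $T$ contains a point with an unobserved address $u$. For each unobserved $v\ne u$, the point $x_v$ is incompatible with it with conditional probability $\frac12$. In that event, $h_T(x_v)=\frac12$. Every group has at most $n$ observed addresses, so such $v$ make up at least half of every group. Hence $f_T,g_T\ge\frac18$, and again any profile works.

In the remaining case, all addresses of $T$ are observed. Points of a clique have distinct addresses, so $T$ has at most $n$ points in each group. Let $m\pi_j$ be the number of participating groups containing exactly $j$ points of $T$. Then $|T|=m\mu$.

Take an unobserved address $v$ in a group containing $j$ points of $T$. Then $x_v\notin T$. If $U=T\cup\{x_v\}$ is a clique, then $x_v$ has level $j$ and
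$$N_j(U)=(j+1)(m\pi_{j+1}+1).$$
Whether or not $U$ is a clique, we obtain $h_T(x_v)\ge\frac12\gamma_j(\pi)^{1/q}$.

At least half of each participating group is unobserved, so $f_T\ge\frac14J(\pi)$. At least half of all groups do not participate, and they have $j=0$, so $g_T\ge\frac14\gamma_0(\pi)^{1/q}$. This proves (3).

**Step Three: convex combinations.** Write $\widehat h=\sum_T\lambda_T(S)h_T$. If the learner is randomized, append its independent seed to $S$. The supremum over $P$ is at least the average over $G$. Since all labels are zero and $\widehat h\ge0$, Jensen's inequality gives
$$\operatorname{Part}(\widehat h)^{1/q}\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_T\lambda_T(S)f_T(S)\Big].$$
The same holds for $\operatorname{Unpart}$ with $g_T$ in place of $f_T$. Draw $S$ conditioned on $\mathcal E$, draw $T$ with probabilities $\lambda_T(S)$, and set $\Pi=\pi(S,T)$. The lemma follows from (3). ∎

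### C.3 BOUNDS FOR EVERY PROFILE

**Lemma 4.** *Every profile satisfies*
$$J^q\ge c_q\,\rho,\qquad\gamma_0\ge\frac\eta{16},\qquad(J^q)^{s_{n-1}}\gamma_0^{q^n}\ge c_{q,n}\,\eta^{s_n-1}.$$

*Proof.* Put
$$t=J^q/\eta,\qquad\bar t=\max\{t,1\},\qquad\theta=\eta^{-1/s_n},\qquad a_j=\pi_j+\eta.$$
In particular, $a_{n+1}=\eta$. The first claim is equivalent to $t\ge c_q\theta/\nu$.

**Step One: a recursion.** Since $1/m\le\eta\le1$, the definition of $\gamma_j$ gives
$$\gamma_j\ge\frac\eta{2(\mu+1)},\qquad\gamma_j\ge\frac{\eta w_j}{2(j+1)a_{j+1}}.\tag4$$
Both right-hand sides are at most one, so the truncation in $\gamma_j$ does not affect these bounds. Using $w_0\ge\frac14$ and $a_1\le2$, we obtain
$$t\ge\frac1{2(\mu+1)}\ge\frac1{2(n+1)},\qquad\gamma_0\ge\frac\eta{8a_1}\ge\frac\eta{16}.\tag5$$
This proves the second claim.

Next, $\pi_j^q\gamma_j\le J^q=\eta t$ and $(j+1)/w_j\le2^{2j+2}$. By (4), $\pi_j^q\le2^{2j+3}\,t\,a_{j+1}$. Since $\eta^q\le a_{j+1}$,
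$$a_j^q\le2^{q-1}(\pi_j^q+\eta^q)\le2^{q+2j+3}\,\bar t\,a_{j+1}.$$
Iterating down from $a_{n+1}=\eta$ gives, for $0\le j\le n$,
$$\ln a_j\le q^{j-n-1}\big(\ln\eta+s_{n-j}\ln\bar t\big)+\Delta_j,\qquad\Delta_j=\ln2\sum_{i=0}^{n-j}\frac{q+2j+2i+3}{q^{i+1}}.\tag6$$

**Step Two: the third claim.** By (5), $\bar t\le2(n+1)t$. Taking $j=1$ in (6) then gives $a_1^{q^n}\le C_{q,n}\,\eta\,t^{s_{n-1}}$. Therefore
$$(J^q)^{s_{n-1}}\gamma_0^{q^n}\ge(\eta t)^{s_{n-1}}\Big(\frac\eta{8a_1}\Big)^{q^n}\ge c_{q,n}\,\eta^{s_{n-1}+q^n-1}=c_{q,n}\,\eta^{s_n-1}.$$

**Step Three: the first claim for $q=1$.** Choose $k$ with $\pi_k\ge1/(n+1)$. We have $w_j\ge\frac1{2(n+1)}$ and $\pi_j/a_{j+1}\ge a_j/a_{j+1}-1$. By (4),
$$t\ge\frac1{4(n+1)^2}\sum_{j=k}^n\Big(\frac{a_j}{a_{j+1}}-1\Big).$$
Pad the $n+1-k$ ratios with $k$ ones. The resulting $n+1$ numbers have product $a_k/\eta\ge1/((n+1)\eta)$. Since $s_n=n+1$, their geometric mean is at least $\theta/2$. The arithmetic–geometric mean inequality gives
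$$t\ge\frac{\theta/2-1}{4(n+1)}.$$
Together with (5), this yields $\theta/2\le6(n+1)t$. Hence $t\ge\theta/(24n)$.

**Step Four: the first claim for $q>1$.** Now $\Delta_j\le\kappa(j+1)$ for a constant $\kappa$ depending only on $q$. By dominated convergence, there is $\Lambda>1$, depending only on $q$, such that
$$\sum_{j\ge0}\exp\big(\kappa(j+1)-q^{j-1}\ln\Lambda\big)<1.$$
If $\bar t\le\theta/\Lambda$, then
$$\ln\eta+s_{n-j}\ln\bar t\le s_n\ln(\bar t/\theta)\le-q^n\ln\Lambda.$$
Inequality (6) would then give $\sum_{j\le n}a_j<1$, contradicting $\sum_j\pi_j=1$. Thus $\bar t>\theta/\Lambda$. If $t\ge1$, the claim follows because $\nu\ge1$.

Suppose instead that $t<1$. Then $\bar t=1$ and $\theta<\Lambda$. Since $\ln\eta=1-q^{r_0}$ and $n+1-r_0\le\nu$, inequality (6) gives
$$\pi_j\le\exp\big(1+\kappa(j+1)-q^{j-\nu}\big).$$
For $j\ge2\nu$, we have $j-\nu\ge j/2$. Consequently,
$$\mu\le2\nu+\sum_{j\ge0}j\exp\big(1+\kappa(j+1)-q^{j/2}\big)\le C_q\,\nu.$$
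By (5), $t\ge c_q/\nu\ge c_q\theta/(\Lambda\nu)$. ∎

### C.4 PROOFS OF THEOREM 3, COROLLARY 1 AND THEOREM 4(b)

Theorem 3 follows from Lemmas 2 and 3 and the first two claims of Lemma 4. Corollary 1 follows from Theorems 1–3, using $1\le n^{1/(n+1)}\le2$ when $q=1$.

For Theorem 4(b), let $\omega=s_{n-1}/s_n$, so that $1-\omega=q^n/s_n$. Hölder's inequality and the third claim of Lemma 4 give
$$\big(\mathbb E\,J(\Pi)\big)^{\omega}\Big(\mathbb E\big[\gamma_0(\Pi)^{1/q}\big]\Big)^{1-\omega}\ge\mathbb E\big[J(\Pi)^\omega\gamma_0(\Pi)^{(1-\omega)/q}\big]\ge\big(c_{q,n}\,\eta^{s_n-1}\big)^{1/(qs_n)}.$$
Raising both sides to the power $qs_n$ and applying Lemma 3 completes the proof. ∎
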